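# Boxcar Deconvolution of a Fixed Signal: Faster Rates for Almost All Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function is observed in white noise after convolution with a boxcar of known half-width $a$. Kerkyacharian, Picard and Raimondo obtained adaptive $L^p$ rates over Besov spaces for almost all $a$. We improve these rates by a power of the sample size. The result holds for $1\le p<\infty$, for each $f\in B^s_{u,r}$ with $s>(1/u-1/p)_+$, and for all $a$ outside a null set depending on $f$. For example, if $s\ge3/2$ the mean integrated squared error is at most $n^{-(2s+1)/(2s+5)}$ up to logarithms, although the minimax exponent over Sobolev balls is only $s/(s+2)$. No estimator achieves a better exponent when $p\le4$, or $u\le2$, or $s\ge7/2$. We also show that each smaller exponent, including the earlier one, fails only on a set of widths of Hausdorff dimension less than one. The dimension bound is sharp for $p\ge2$ and $s$ large enough ($s\ge3/2$ if $p=2$). All upper bounds are attained by one adaptive estimator, which thresholds trimmed means taken along orbits of the rotation by $2a$.

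**Key words and phrases.** Adaptive estimation, deconvolution, Hausdorff dimension, individual rates, trimmed mean.

## 1 Introduction

Let $f$ be a real function on $T=\mathbb R/\mathbb Z$, seen through the process

$$Y_n(dt)=f\star b(t)\,dt+\sigma n^{-1/2}W(dt),\qquad f\star b(t)=\frac1{2a}\int_{-a}^a f(t-x)\,dx. \tag{1}$$

Here $W$ is Gaussian white noise, $\sigma>0$, and $a>0$ is known. This is the periodic model of linear motion blur. We measure the error of an estimator $\tilde f=(\tilde f_n)$ by

$$\mathcal R_n(\tilde f;f,a)=\big(\mathbf E\|\tilde f_n-f\|_p^p\big)^{1/p}.$$

The blur nearly erases the frequencies $l$ for which $2al$ is close to an integer, so the arithmetic of $a$ matters. Johnstone, Kerkyacharian, Picard and Raimondo (2004) introduced the WaveD estimator and treated badly approximable $a$. Kerkyacharian, Picard and Raimondo (2007), [KPR] below, extended the analysis to almost all $a$. We quote their September 2004 version and write $u$ for the Besov index they call $\pi$. Their Proposition 2 concerns $f\in B^s_{u,r}$ with $s\ge1/u$ and $p>1$, with a restriction on $r$ when $s+2=2p/u$. It states that for almost all $a$ the risk of WaveD is at most

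$$C\Big(\frac{(\log n)^{1+z}}{n}\Big)^{\rho_W/2},\qquad \rho_W=\min\Big\{\frac{s}{s+2},\ \frac{s-1/u+1/p}{s-1/u+2}\Big\},\qquad z>11. \tag{2}$$

Later authors obtained better exponents by observing several channels with different widths: see De Canditiis and Pensky (2006), Pensky and Sapatinas (2011), and Kulik, Sapatinas and Wishart (2015). Willer (2005) studied minimax risks for a random blurring function. For a single channel, Johnstone and Raimondo (2004) proved that $s/(s+2)$ is the minimax exponent over Sobolev ellipsoids when $p=2$. This suggests that only the logarithm in (2) can be improved.

However, the least favourable signals in that result are chosen according to $a$. The statement of [KPR] starts from a given signal, and their simulations draw $a$ at random while the signal stays fixed. We show that in this setting the exponent itself improves. Put

$$\rho_1=\frac{s}{s+3/2},\quad \rho_2=\frac{s-1/u+1/p}{s-1/u+3/2},\quad \rho_3=\frac{s+1/2}{s+5/2},\quad \rho_4=\frac{s+1/(2p)}{s+7/4},$$

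$$\rho_*=\min(\rho_1,\rho_2,\rho_3,\rho_4). \tag{3}$$

Then $\rho_*>\rho_W$. For $1\le p<\infty$ and $s>(1/u-1/p)_+$ we prove the following.

- For each $f\in B^s_{u,r}$ and almost all $a$, an adaptive estimator has risk $O(n^{-\rho_*/2}\log^8n)$. The null set depends on $f$.
- No estimator achieves a larger exponent in this sense if $p\le4$, or $u\le2$, or $s\ge7/2$. This covers quadratic loss on the whole Besov scale.
- For each $f$, the widths at which our estimator fails to attain (2) have Hausdorff dimension less than one. For $p=2$ and $s\ge2$, the optimal bound on this dimension is $2s/(2s+1)$.

The same estimator also satisfies (2), with $z=7$, uniformly over Besov balls and off a null set independent of $f$.

The closest earlier result is Theorem 1 of Johnstone and Raimondo (2004). For $p=2$ they found the exponents $\rho_1$ and $\rho_3$ under the coordinatewise condition $|f_l|\le C|l|^{-s-1/2}$ on the Fourier coefficients. A function in $B^s_{u,r}$ need not satisfy that condition.

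Section 2 defines the estimator and states the tools. Section 3 contains the asymptotic results, and Section 4 the proofs.

## 2 Preliminaries

Throughout the paper,

$$1\le p<\infty,\qquad 1\le u\le\infty,\qquad 0<r\le\infty,\qquad s>(1/u-1/p)_+,\qquad n\ge3. \tag{4}$$

We take $\alpha=2a$ irrational. The distance from $x$ to $\mathbb Z$ is $\|x\|$, and $|E|$ is the Lebesgue measure of $E\subset T$. At level $j\ge0$ we abbreviate $N=2^j$ and $J=j+2$. Constants $C,c$ never depend on $n$, $j$, or the index $m$ introduced below.

Let $e_l(t)=e^{2\pi ilt}$ and $y_l=\int\bar e_l\,dY_n$. The eigenvalues of the blur are $b_0=1$ and $b_l=\sin(\pi l\alpha)/(\pi l\alpha)$, so that

$$\frac{2\|l\alpha\|}{\pi|l|\alpha}\le|b_l|\le\frac{\|l\alpha\|}{|l|\alpha},\qquad l\neq0. \tag{5}$$

### 2.1 Periodic Besov spaces

Fix a smooth even function $\chi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\Delta_j$ and $\tilde\Delta_j$ be the operators with Fourier multipliers

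$$\varphi_j(l)=\chi(l/N)-\chi(2l/N),\qquad \tilde\varphi_j(l)=\chi(l/(2N))-\chi(4l/N).$$

Their kernels are bounded in $L^1$, uniformly in $j$. Both operators annihilate constants, $\tilde\Delta_j\Delta_j=\Delta_j$, and $f=\int f+\sum_{j\ge0}\Delta_jf$.

A function belongs to $B^s_{u,r}$ when $(2^{js}\|\Delta_jf\|_u)_j\in\ell^r$. The upper bounds use only

$$\|\Delta_jf\|_u\le LN^{-s}\qquad(j\ge0). \tag{6}$$

### 2.2 Thresholding along orbits

Direct inversion at level $j$ gives the real trigonometric polynomial

$$Z_j=\sum_l\varphi_j(l)\frac{y_l}{b_l}e_l=\Delta_jf+\xi_j .$$

The noise $\xi_j$ is large, but it varies slowly along an orbit $x,x+\alpha,x+2\alpha,\dots$. For uniformly distributed $(x,\alpha)$ the points of this orbit are pairwise independent, so the values of a fixed signal on it resemble a random sample. We therefore estimate the noise as a location parameter, treating the peaks of the signal as outliers.

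The *midmean* of a distribution function $F$ is $2\int_{1/4}^{3/4}F^{-1}(y)\,dy$. Let $A_mh(x)$ and $M_mh(x)$ be the mean and the midmean of the empirical distribution of $h(x+k\alpha)$, $0\le k<m$. Put

$$S_{j,m}=\tilde\Delta_jA_m^2,\qquad U_{j,m}=S_{j,m}M_m .$$

Let $m_j$ be the smallest power of two which is at least $\max_{1\le l\le4N}\|l\alpha\|^{-1}$. For $m=1,2,4,\dots,m_j$, define the nonlinear details

$$D_{j,m}=U_{j,m}-U_{j,2m}\quad(m<m_j),\qquad D_{j,m_j}=U_{j,m_j}.$$

Since $U_{j,1}=\tilde\Delta_j$, we have $\sum_mD_{j,m}\Delta_jf=\Delta_jf$. The estimator is

$$\hat f_n(x)=y_0+\sum_{(j,m)\in\Lambda_n}D_{j,m}Z_j(x)\;\mathbb I\{|D_{j,m}Z_j(x)|>2\lambda_{j,m}\}, \tag{7}$$

with the following tuning.

- The index set is $\Lambda_n=\{(j,m):1\le2^j\le n,\ m=1,2,4,\dots,m_j\}$.
- The threshold is $\lambda_{j,m}=c_n\sigma_{j,m}$, where
$$c_n=\frac{\log n}{\sqrt n},\qquad \sigma_{j,m}=NmV_{j,m}^{1/2},\qquad V_{j,m}=\sum_{0<|l|\le4N}\min\big\{1,(m\|l\alpha\|)^{-2}\big\}.$$

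The estimator does not use $s,u,r,L,p$ or $\sigma$. Note that $\sigma_{j,m}$ is nondecreasing in $m$.

**Proposition 1.** *Suppose that $\log m_j=O(J)$ and that $f$ satisfies (6). With $\beta_{j,m}=U_{j,m}\Delta_jf$,*

$$\mathcal R_n(\hat f;f,a)\le6\sum_{(j,m)\in\Lambda_n}\big\|\min(|\beta_{j,m}|,\lambda_{j,m})\big\|_p+Cn^{-\rho_*/2}, \tag{8}$$

*where $C$ depends on $f$ only through $L$.*

**Remark 1.** Thresholding a robust nonlinear pyramid is an idea of Bruce, Donoho, Gao and Martin (1994) and Donoho and Yu (2000), who used it against heavy-tailed noise. Here signal and noise exchange roles. The second moment method for the points $x+k\alpha$ is classical; see Chor and Goldreich (1989) and Alon and Peres (1992).

### 2.3 Diophantine approximation and averages over the width

For $0<d\le1$, call $\mu$ a *$d$-measure* if it is a probability measure with compact support in $(0,\infty)$ and $\mu([x-h,x+h])\le Ch^d$ for all $x$ and all $h>0$. Normalised Lebesgue measure on a compact interval is a $1$-measure. We use two classical facts.

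- A Borel subset of $(0,\infty)$ of Hausdorff dimension greater than $d$ carries a $d$-measure. Conversely, a set carrying a $d$-measure has dimension at least $d$ (Frostman's lemma; Mattila, 1995, Chapter 8).
- Let $\mathcal J_d$ be the set of irrational $\alpha>0$ with $\|l\alpha\|\le l^{1-2/d}$ for infinitely many $l\geq1$. It has dimension $d$, and $\mathcal J_1$ contains every positive irrational (theorems of Jarník and Dirichlet; Falconer, 2003, Chapter 10).

All integrals against $\mu$ are in the variable $\alpha$. Set

$$\theta=\theta_{j,m}=\min\{1,N(Nm)^{-d}\}.$$

For $d=1$ this is $1/m$.

**Proposition 2.** *Let $\mu$ be a $d$-measure.*

1. *$\int V_{j,m}\,d\mu\le CN\theta$.*
2. *For $\mu$-almost all $\alpha$, $(Nm_j)^d\le C(\alpha)J^2N^2$ for all $j$.*
3. *If $E\subset T$ is a finite union of arcs with $\nu$ boundary points, then*
$$\int\big\|A_m\mathbb I_E-|E|\big\|_2^2\,d\mu\le C\theta\,\big(\min(|E|,1-|E|)+\nu/N\big).$$

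The next result is the main estimate. It shows that the midmean fluctuates on the scale $\theta^{1/2}$, apart from a rare remainder, even when the signal is controlled only in $L^1$.

**Proposition 3.** *Let $\mu$ be a $d$-measure. Let $g$ be a real trigonometric polynomial of degree at most $2N$ with $\|g\|_u\le\eta$, where $\eta>0$. Then $M_mg=\mathrm{const}+G+H$, where*

$$\int\|G\|_w^w\,d\mu\le C\theta\eta^w\quad(2\le w<\infty),\qquad \int\|H\|_w^w\,d\mu\le C\theta\eta^w\quad(1\le w\le u,\ w<\infty).$$

*The constants depend only on $w$ and $\mu$.*

## 3 Asymptotic results

In the lower bounds, an estimator is any sequence of $L^p$-valued functions that are jointly measurable in the data and in $a$. It may depend on $\sigma$ and on $p,u,r,s$.

### 3.1 Rates for almost all widths

**Theorem 1.** *Assume (4) and let $f\in B^s_{u,r}$. For almost all $a$ there is a constant $C$, depending on $f$ and $a$, such that the estimator (7) satisfies*

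$$\mathcal R_n(\hat f;f,a)\le C\,n^{-\rho_*/2}(\log n)^8\qquad\text{for all }n\ge3.$$

**Theorem 2.** *Assume (4). For every estimator $\tilde f$ there is a single $f\in B^s_{u,r}$ such that, for almost all $a$,*

$$\limsup_{n\to\infty}n^{\rho/2}\,\mathcal R_n(\tilde f;f,a)=\infty\qquad\text{for every }\rho>\min(\rho_1,\rho_2,\rho_3).$$

*If $p\le4$, or $u\le2$, or $s\ge7/2$, this minimum equals $\rho_*$.*

**Remark 2.** Each of $\rho_1,\rho_3,\rho_4$ exceeds the first ratio in (2), and $\rho_2$ exceeds the second. Theorem 1 therefore gains a power of $n$ for every set of parameters allowed in [KPR]. For $p=2$, an exponent $\rho$ corresponds to a mean integrated squared error of order $n^{-\rho}$, up to logarithms. Some values are as follows.

| Space | $\rho_W$ | $\rho_*$ (optimal) |
|---|---|---|
| $B^1_{1,\infty}$ | $1/4$ | $1/3$ |
| $B^1_{2,2}$ | $1/3$ | $2/5$ |
| $B^2_{u,r}$, any $u\ge1$ | $1/2$ | $5/9$ |

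**Remark 3.** The two theorems leave a gap only when $\rho_4<\min(\rho_1,\rho_2,\rho_3)$. This requires $p>4$, $u>2$ and $s<7/2$ together. We have not determined the optimal exponent in that case, and we do not claim that the power of the logarithm is optimal.

### 3.2 The exceptional widths

Define

$$\mathcal E(\tilde f;f,\rho)=\Big\{a>0\text{ irrational}:\ \limsup_n n^{\rho/2}\mathcal R_n(\tilde f;f,a)=\infty\Big\}.$$

Write $\tau=\rho/(1-\rho)$, $\tau_*=\rho_*/(1-\rho_*)$ and $\gamma=(1/p-1/2)_+$. The function

$$d_*(\rho)=\frac{\tau}{(1-\gamma)\tau_*+\gamma\tau} \tag{9}$$

is an increasing bijection from $(0,\rho_*]$ onto $(0,1]$.

**Theorem 3.** *Assume (4).*

*(a) For every $f\in B^s_{u,r}$ and $0<\rho<\rho_*$,*
$$\dim_H\mathcal E(\hat f;f,\rho)\le d_*(\rho)<1.$$

*(b) For every estimator $\tilde f$ there is $f\in B^s_{u,r}$ such that, for all $0<\rho<\rho_3$,*
$$\dim_H\mathcal E(\tilde f;f,\rho)\ge\frac{4\tau}{2s+1}.$$

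*The two bounds coincide when $p\ge2$ and $\rho_*=\rho_3$.*

**Remark 4.** We have $\rho_*=\rho_3$ for every $u$ when $p=2$ and $s\ge3/2$, and for every $u$ and $p$ when $s\ge11/2$. Taking $\rho=\rho_W$ in (a) gives the rate (2), without any logarithm, outside a set of dimension less than one. For $p=2$ and $s\ge2$, both bounds then equal $2s/(2s+1)$. Bounding an exceptional set by integration against a $d$-measure follows Kaufman (1968).

### 3.3 Fixed signals versus Besov balls

**Proposition 4.** *Assume (4).*

*(a) For all $a$ outside a null set independent of $f$, and for every $L$,*
$$\sup\{\mathcal R_n(\hat f;f,a): f\text{ satisfies }(6)\}\le C\big(n^{-1}(\log n)^8\big)^{\rho_W/2}.$$

*(b) For every irrational $a>0$ and every estimator $\tilde f$, there is $f\in B^s_{u,r}$ such that $a\in\mathcal E(\tilde f;f,\rho)$ for all $\rho>s/(s+2)$.*

**Remark 5.** By (a), our estimator keeps the guarantee (2) in its uniform form as well. By (b), the null set in Theorem 1 must depend on $f$ whenever $\rho_*>s/(s+2)$.

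## 4 Proofs

We begin with two inequalities. The multiplier of $A_m$ has modulus

$$\frac{|\sin\pi ml\alpha|}{m|\sin\pi l\alpha|}\le\min\{1,(m\|l\alpha\|)^{-1}\}. \tag{10}$$

The kernel of $S_{j,m}$ therefore has supremum at most $V_{j,m}$, and its $L^1$ norm is at most $C$. Young's inequality when $q\ge w$, and $\|\cdot\|_q\le\|\cdot\|_w$ when $q<w$, give

$$\|S_{j,m}h\|_q\le CV_{j,m}^{(1/w-1/q)_+}\|h\|_w\qquad(1\le w\le\infty,\ 0<q<\infty). \tag{11}$$

Also $\min(|\beta|,\lambda)\le\lambda^\rho|\beta|^{1-\rho}$ for $0<\rho<1$, so

$$\|\min(|\beta|,\lambda)\|_p\le\lambda^\rho\|\beta\|_q^{1-\rho},\qquad q=p(1-\rho). \tag{12}$$

**Proof of Proposition 1.** Let $g=\Delta_jf$ and

$$\Omega_m=\max_{0\le k\le m}\|\xi_j(\cdot+k\alpha)-\xi_j\|_\infty .$$

The midmean is monotone in each observation and commutes with the addition of a constant. Hence $\|M_mZ_j-M_mg-\xi_j\|_\infty\le\Omega_m$. Moreover $S_{j,m}\xi_j=A_m^2\xi_j$ and $\|A_m^2\xi_j-\xi_j\|_\infty\le2\Omega_m$. It follows that

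$$\|U_{j,m}Z_j-U_{j,m}g-\xi_j\|_\infty\le C\Omega_m .$$

Put $\Xi_{j,m}=\|D_{j,m}Z_j-D_{j,m}g\|_\infty$. For $m<m_j$ the term $\xi_j$ cancels, and $\Xi_{j,m}\le C\Omega_{2m}$. For the last detail, $\Xi_{j,m_j}\le C\|\xi_j\|_\infty$.

For $k\le2m$ we have

$$\operatorname{Var}\big(\xi_j(x+k\alpha)-\xi_j(x)\big)\le\frac{CN^2}{n}\sum_{0<|l|\le2N}\frac{\sin^2\pi kl\alpha}{\sin^2\pi l\alpha}\le\frac{C\sigma_{j,m}^2}{n}.$$

By the definition of $m_j$, $\sigma_{j,m_j}^2=N^2\sum_{0<|l|\le4N}\|l\alpha\|^{-2}$. Thus (5) gives $\operatorname{Var}\xi_j(x)\le C\sigma_{j,m_j}^2/n$.

By Bernstein's inequality, the supremum norm of a trigonometric polynomial of degree $2N$ is at most twice its maximum modulus on a regular grid of $CN$ points. So $\Xi_{j,m}$ is bounded by the largest modulus of $CNm$ centred Gaussian variables, each of variance at most $C\sigma_{j,m}^2/n$. Consequently

$$\mathbf E\,\Xi_{j,m}^p\,\mathbb I\{\Xi_{j,m}>\lambda_{j,m}\}\le CNm\,\sigma_{j,m}^p\,e^{-c\log^2n}. \tag{13}$$

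On $\Lambda_n$ the quantities $N$, $m$ and $\sigma_{j,m}$ are bounded by a power of $n$, and $\#\Lambda_n=O(\log^2n)$. The $p$-th roots of (13) therefore sum to $O(n^{-1/2})$.

For real numbers with $|y-v|\le\Xi$, checking the cases gives

$$\big|y\,\mathbb I\{|y|>2\lambda\}-v\big|\le3\min(|v|,\lambda)+3\,\Xi\,\mathbb I\{\Xi>\lambda\}.$$

Apply this to each term of (7), with $v=D_{j,m}g(x)$. For $m<m_j$,

$$\min(|D_{j,m}g|,\lambda_{j,m})\le\min(|\beta_{j,m}|,\lambda_{j,m})+\min(|\beta_{j,2m}|,\lambda_{j,2m}),$$

while $D_{j,m_j}g=\beta_{j,m_j}$. Minkowski's inequality now produces the sum in (8).

The error of $y_0$ is $O(n^{-1/2})$. By (6) and Nikolskii's inequality, the omitted levels contribute $O(n^{-s'})$, where $s'=s-(1/u-1/p)_+$. Finally $\rho_*\le2s'$, because $\rho_1\le s'$ if $u\ge p$ and $\rho_2\le2s'$ if $u<p$. □

**Proof of Proposition 2.** For $l\ne0$ and $\delta\le1/2$, the part of $\{\|l\alpha\|\le\delta\}$ in the support of $\mu$ is covered by $C|l|$ intervals of length $2\delta/|l|$. Hence

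$$\mu\{\|l\alpha\|\le\delta\}\le C|l|^{1-d}\delta^d, \tag{14}$$

and this is trivial for $\delta>1/2$. Therefore

$$\int\min\{1,(m\|l\alpha\|)^{-2}\}\,d\mu\le\sum_{i\ge0}4^{1-i}\mu\{\|l\alpha\|\le2^i/m\}\le C|l|^{1-d}m^{-d}. \tag{15}$$

Summing over $l$, and using also $V_{j,m}\le8N$, proves part 1.

For part 2, choose $\delta$ with $\delta^d=J^{-2}N^{d-2}$. By (14), the event that $\|l\alpha\|\le\delta$ for some $1\le l\le4N$ has measure at most $CJ^{-2}$. By the Borel–Cantelli lemma, almost surely $m_j\le2/\delta$ for all large $j$. Since $\mu$ has no atoms, $\alpha$ is almost surely irrational and the remaining $m_j$ are finite.

For part 3, let $v_l$ be the Fourier coefficients of $\mathbb I_E$. Then $\sum_{l\ne0}|v_l|^2=|E|(1-|E|)$, which settles the case $\theta=1$. If $P<|l|\le2P$, then $|e_l(1/(4P))-1|^2\ge2$. Thus

$$\sum_{P<|l|\le2P}|v_l|^2\le\tfrac12\big\|\mathbb I_E(\cdot+1/(4P))-\mathbb I_E\big\|_2^2\le\nu/P.$$

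By Parseval's identity, (10) and (15), the integral in part 3 is at most

$$Cm^{-d}\sum_{l\ne0}|l|^{1-d}|v_l|^2\le Cm^{-d}\Big(N^{1-d}|E|(1-|E|)+\nu\sum_{i\ge0}(2^iN)^{-d}\Big).$$

This is the required bound when $\theta=N^{1-d}m^{-d}$. □

**Proof of Proposition 3.** We may assume that $g$ is not constant. Put

$$F(t)=|\{g\le t\}|,\qquad F_x(t)=A_m\mathbb I_{\{g\le t\}}(x),\qquad Q_x(t)=F_x(t)-F(t).$$

Let $\nu(t)\le4N$ be the number of solutions of $g=t$. For finite $w\in[1,u]$, change variables on the intervals where $g$ is monotone, and then apply the inequalities of Hölder and Bernstein:

$$\int|t|^{w-1}\nu(t)\,dt=\int_T|g|^{w-1}|g'|\le4\pi N\eta^w .$$

Also $\min(F(t),1-F(t))\le|\{|g|\ge|t|\}|$. Apply part 3 of Proposition 2 to $E=\{g\le t\}$ and integrate in $t$. This gives

$$\iiint|t|^{w-1}Q_x(t)^2\,dt\,dx\,d\mu\le C\theta\eta^w. \tag{16}$$

Let $K(y)=\min(1,\max(0,2y-1/2))$. The midmean of $F$ is the mean of the distribution function $K\circ F$. Hence $M_mg(x)$ minus the midmean of $F$ equals

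$$\int_{\mathbb R}\big[K(F(t))-K(F_x(t))\big]\,dt .$$

Let $G(x)$ be the part of this integral over $|t|\le8\eta$, and $H(x)$ the rest.

The function $K$ takes values in $[0,1]$ and is $2$-Lipschitz. So $|G|\le16\eta$ and, by the Cauchy–Schwarz inequality, $G(x)^2\le64\eta\int Q_x(t)^2dt$. The bound for $G$ follows from (16) with $w=1$ and from $|G|^w\le(16\eta)^{w-2}G^2$.

For $|t|>8\eta$, Markov's inequality gives $F(t)\le1/8$ or $F(t)\ge7/8$. Since $K$ is constant on $[0,1/4]$ and on $[3/4,1]$, the integrand vanishes unless $|Q_x(t)|\ge1/8$. Its modulus is thus at most $\min(1,64Q_x(t)^2)$.

Every measurable $h:(0,\infty)\to[0,1]$ satisfies $(\int h)^w\le w\int t^{w-1}h(t)\,dt$, because $\int_0^th\le t$. Applying this on each half-line yields

$$|H(x)|^w\le C\int|t|^{w-1}Q_x(t)^2\,dt,$$

and (16) completes the proof. □

Theorems 1 and 3(a) follow from one lemma.

**Lemma 1.** *Let $f$ satisfy (6), let $0<\rho\le\rho_*$, and let $\mu$ be a $d$-measure with $d=d_*(\rho)$. For $\mu$-almost all $\alpha$,*

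$$\mathcal R_n(\hat f;f,a)\le Cn^{-\rho/2}(\log n)^{2+6/d}.$$

*Proof.* Put $q_*=p(1-\rho_*)$ and $q=p(1-\rho)$, so that $1/q_*-1/q=(\tau_*-\tau)/p\ge0$. The inequalities $\rho_*\le\rho_i$, $i=1,\dots,4$, can be rewritten as

$$s\ge\frac32\tau_*+\Big(\frac1u-\frac1{q_*}\Big)_+,\qquad s\ge2\tau_*-\frac12,\qquad s\ge\frac74\tau_*-\frac1{2q_*}. \tag{17}$$

Let $w_0=\max(1,\min(u,q_*))$.

*Step 1: almost sure bounds.* Apply Proposition 3 to $g=\Delta_jf$ with $\eta=LN^{-s}$. Since $S_{j,m}$ annihilates constants,

$$\beta_{j,m}=S_{j,m}G+S_{j,m}H.$$

Call a pair $(X,w)$ *admissible* if $w\in\{2,w_0\}$ and either $X=G$ and $w\ge2$, or $X=H$ and $w\le u$. We claim that for $\mu$-almost all $\alpha$, all $j$, all dyadic $m\le m_j$ and all admissible pairs,

$$(Nm)^d\le CJ^2N^2,\qquad V_{j,m}\le CJ^3N\theta, \tag{18}$$

$$\|X\|_w^w\le CJ^3\theta N^{-sw}. \tag{19}$$

The first bound is part 2 of Proposition 2. For each $j$ there are $O(J)$ dyadic $m$ with $(Nm)^d\le N^3$. For each of them, the other bounds fail with probability $O(J^{-3})$, by Markov's inequality and Propositions 2 and 3. The Borel–Cantelli lemma applies. By the first bound, these $m$ include all $m\le m_j$ once $j$ is large. The finitely many remaining pairs $(j,m)$ are absorbed into $C$, which proves the claim. In particular, Proposition 1 applies.

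Put $\bar m=\min(N,1/\theta)\in[1,N]$. Then $\theta\le1/\bar m$. Also $(Nm)^d\le CJ^2N\bar m$: this follows from the definition of $\theta$ if $\bar m=1/\theta$, and from (18) if $\bar m=N$. Hence

$$\sigma_{j,m}\le CJ^{2/d+3/2}(N\bar m)^{1/d}(N/\bar m)^{1/2}. \tag{20}$$

*Step 2: the size of $\beta_{j,m}$.* We show that

$$\|\beta_{j,m}\|_q\le CJ^6\,\Gamma,\qquad\text{where }\ \Gamma=(N^{3/2}\bar m^{1/2})^{-\tau_*}(N/\bar m)^{(\tau_*-\tau)/p}. \tag{21}$$

Write $\bar m=N^\omega$ with $\omega\in[0,1]$. Note that

$$(1/w-1/q)_+\le(1/w-1/q_*)_++(\tau_*-\tau)/p .$$

For an admissible pair, (11), (18) and (19) therefore give $\|S_{j,m}X\|_q\le CJ^6\,\Gamma\,N^{\psi_w(\omega)}$, where

$$\psi_w(\omega)=-s-\frac\omega w+(1-\omega)\Big(\frac1w-\frac1{q_*}\Big)_++\frac{3+\omega}2\,\tau_* .$$

This function is affine in $\omega$. By (17),

- $\psi_w(0)\le0$ if $w\ge\min(u,q_*)$;
- $\psi_w(1)\le0$ if $w\le2$;
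- $\psi_w(1/2)\le0$ if $w\le q_*$.

If $w_0\le2$, use the pairs $(G,2)$ and $(H,w_0)$. For both, $\psi_w\le0$ at $0$ and at $1$, hence on $[0,1]$.

If $w_0>2$, then $w_0=\min(u,q_*)$ and all four pairs are admissible. Use $w=w_0$ when $\omega\le1/2$, and $w=2$ when $\omega>1/2$. Again $\psi_w\le0$ at both ends of the relevant interval. This proves (21).

*Step 3: summation.* We have $N^{3/2}\bar m^{1/2}=N\bar m\,(N/\bar m)^{1/2}$. Thus (20) and (21) give

$$\sigma_{j,m}^\tau\|\beta_{j,m}\|_q\le CJ^{6+\tau(2/d+3/2)}\,(N\bar m)^{\tau/d-\tau_*}\,(N/\bar m)^{(\tau_*-\tau)(1/p-1/2)} .$$

By (9), $\tau/d-\tau_*=-\gamma(\tau_*-\tau)$. Since $1\le N/\bar m\le N\bar m$, the product of the last two factors is at most one. By (12), each term of the sum in (8) is at most

$$c_n^\rho\big(\sigma_{j,m}^\tau\|\beta_{j,m}\|_q\big)^{1-\rho}\le Cn^{-\rho/2}(\log n)^{6(1-\rho)+\rho(2/d+5/2)}\le Cn^{-\rho/2}(\log n)^{6/d}.$$

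There are $O(\log^2n)$ terms. □

**Proof of Theorem 1.** Apply Lemma 1 with $\rho=\rho_*$, $d=1$, and normalised Lebesgue measure on $[1/i,i]$ for $i=2,3,\dots$. □

**Proof of Theorem 3(a).** The risk of (7) is a Borel function of $a$, so $\mathcal E=\mathcal E(\hat f;f,\rho)$ is a Borel set. Suppose that its dimension exceeds $d_*(\rho)$. Choose $\rho'\in(\rho,\rho_*)$ with $d_*(\rho')<\dim_H\mathcal E$. By Frostman's lemma, $\{2a:a\in\mathcal E\}$ carries a $d_*(\rho')$-measure. Lemma 1 then gives $n^{\rho/2}\mathcal R_n\to0$ at some point of $\mathcal E$, a contradiction. □

For the lower bounds we use infinitely many random signs, as in the work on individual rates of Antos and Lugosi (1998) and Antos, Györfi and Kohler (2000). Let $\Pi$ be the law of independent symmetric signs $\zeta=(\zeta_i)$. Let $(h_i)$ be an orthonormal sequence of real trigonometric polynomials. Choose $t_i>0$ so that $f_\zeta=\sum_i\zeta_it_ih_i$ converges in $L^1$ for every $\zeta$.

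**Lemma 2.** *Fix $a$, an estimator $\tilde f$, a constant $C_0$, and a measurable set $B$ with $\Pi(B)>0$. There is $c>0$ such that, for all large $i$ and all $n$ with $nt_i^2\|h_i\star b\|_2^2\le C_0$,*

$$\int_B\mathbf E_\zeta|\langle\tilde f_n-f_\zeta,h_i\rangle|^p\,d\Pi\ge ct_i^p .$$

*Proof.* Let $\zeta^i$ and $B^i$ be obtained from $\zeta$ and $B$ by reversing the $i$-th sign. The Kullback divergence between the laws of the data under $\zeta$ and $\zeta^i$ is at most $2C_0/\sigma^2$. The two coefficients along $h_i$ differ by $2t_i$. By the two-point inequality, the integrands at $\zeta$ and $\zeta^i$ add up to at least $c't_i^p$.

Integrating over the invariant set $B\cap B^i$ gives the lower bound $c't_i^p\,\Pi(B\cap B^i)/2$. Finally $\Pi(B\cap B^i)\to\Pi(B)$, because $B$ can be approximated in measure by sets depending on finitely many signs. □

We apply the lemma to the sets

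$$B=\{\zeta:\ \mathcal R_n(\tilde f;f_\zeta,a)\le n_0\,n^{-\rho/2}\text{ for all }n\ge n_0\},\qquad n_0=3,4,\dots$$

Suppose that $\Pi(B)>0$ implies, along a sequence $n\to\infty$,

$$\int_B\mathcal R_n^p\,d\Pi\ge n^{-p\bar\rho/2-o(1)}. \tag{22}$$

Then $B$ is null whenever $\rho>\bar\rho$. Taking the union over $n_0$ and over rational $\rho$, we obtain:

$$\text{for }\Pi\text{-almost all }\zeta,\qquad a\in\mathcal E(\tilde f;f_\zeta,\rho)\ \text{ for every }\rho>\bar\rho. \tag{23}$$

**Proof of Theorem 2.** Let $\Psi_{j,k}$ be the periodised Meyer wavelets. We use the wavelet description of Besov spaces and the inequality

$$\|h\|_p^p\ge cN^{p/2-1}\sum_k|\langle h,\Psi_{j,k}\rangle|^p;$$

see Meyer (1990). The frequencies of $\Psi_{j,k}$ satisfy $|l|\ge N/3$, so (5) gives $\|\Psi_{j,k}\star b\|_2\le C/N$. There are three constructions.

*(i) Dense signals.* Use all the $\Psi_{j,k}$, with amplitudes $N^{-s-1/2}e^{-\sqrt j}$. Then $f_\zeta\in B^s_{u,r}$. For $n=\lceil N^{2s+3}\rceil$ and large $j$, Lemma 2 applies to all $N$ wavelets of level $j$. It gives $\int_B\mathcal R_n^p\,d\Pi\ge cN^{-sp}e^{-p\sqrt j}$. This is (22) with $\bar\rho=\rho_1$.

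*(ii) Sparse signals.* Use only the $\Psi_{j,0}$, with amplitudes $N^{-s-1/2+1/u}e^{-\sqrt j}$. Again $f_\zeta\in B^s_{u,r}$. For $n=\lceil N^{2s-2/u+3}\rceil$ we get $\int_B\mathcal R_n^p\,d\Pi\ge cN^{-p(s-1/u+1/p)}e^{-p\sqrt j}$. This is (22) with $\bar\rho=\rho_2$.

*(iii) Signals spread over all frequencies.* Use $h_l(x)=\sqrt2\cos2\pi lx$ and $t_l=l^{-s-1/2}e^{-\sqrt{\log l}}$ for $l\ge1$. Hoeffding's inequality on a grid of $CN$ points gives

$$\int\|\Delta_jf_\zeta\|_\infty\,d\Pi\le C\sqrt J\,N^{-s}e^{-c\sqrt j}.$$

Hence $f_\zeta\in B^s_{\infty,r}\subset B^s_{u,r}$ almost surely. Let $\alpha\in\mathcal J_d$. By (5), $|b_l|\le l^{-2/d}/\alpha$ for infinitely many $l$. For large such $l$ and $n=\lceil l^{2s+1+4/d}\rceil$, Lemma 2 and the bound $|\langle h,h_l\rangle|\le\sqrt2\|h\|_p$ give $\int_B\mathcal R_n^p\,d\Pi\ge ct_l^p$. This is (22) with

$$\bar\rho=\bar\rho(d)=\frac{s+1/2}{s+1/2+2/d}. \tag{24}$$

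For $d=1$ this covers every irrational $\alpha$, and $\bar\rho(1)=\rho_3$.

Choose the construction with the smallest exponent. Then (23) holds for every irrational $a$, with $\bar\rho=\min(\rho_1,\rho_2,\rho_3)$. By Fubini's theorem, for almost all $\zeta$ its conclusion holds for almost all $a$. This provides $f$.

It remains to check that $\rho_4\ge\min(\rho_1,\rho_2,\rho_3)$ in the three stated cases. Averaging the numerators and the positive denominators of two ratios with the same weights gives a ratio between them.

- If $p\le4$, then $\rho_4\ge(s+1/8)/(s+7/4)$. This ratio arises from $\rho_1$ and $\rho_3$ with weights $3/4$ and $1/4$.
- If $u\le2$, then $\rho_2\le(s-1/2+1/p)/(s+1)$. The ratio $\rho_4$ arises from this one and $\rho_3$ with equal weights.
- If $s\ge7/2$, then $\rho_3\le s/(s+7/4)\le\rho_4$. □

**Proof of Theorem 3(b).** Use construction (iii). For each pair of rationals $0<d'<d<1$, choose a $d'$-measure carried by $\mathcal J_d$. Apply Fubini's theorem to (23) and to each of these countably many measures. For $\Pi$-almost all $\zeta$ we obtain

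$$\dim_H\mathcal E(\tilde f;f_\zeta,\rho)\ge d'\quad\text{for all such pairs and all }\rho>\bar\rho(d).$$

By (24), the condition $\rho>\bar\rho(d)$ is equivalent to $d<4\tau/(2s+1)$. Letting $d'$ and $d$ increase to this value proves the bound.

If $p\ge2$ and $\rho_*=\rho_3$, then $\gamma=0$ and $\tau_*=(2s+1)/4$. Hence $d_*(\rho)=4\tau/(2s+1)$. □

**Proof of Proposition 4.** (a) The bounds (18) do not involve $f$. With $d=1$ they state that, for almost all $a$, we have $m\le CJ^2N$ and $V_{j,m}\le CJ^3N/m$. Put

$$y=\frac{m}{J^2N}\le C,\qquad \varepsilon=n^{-1/2}(\log n)^{7/2}.$$

On $\Lambda_n$ we then have $V_{j,m}\le CJ/y$ and $\lambda_{j,m}\le C\varepsilon N^2y^{1/2}$. Also $|M_mg|\le2A_m|g|$, so $\|M_m\Delta_jf\|_u\le2LN^{-s}$. By (11) and (12), for any $\rho\in(0,1)$ the term $(j,m)$ in (8) is at most

$$C(\log n)^{\kappa}\,N^{-s}(\varepsilon N^{s+2})^\rho\,y^{\rho/2-\kappa},\qquad \kappa=\Big(\frac{1-\rho}u-\frac1p\Big)_+. \tag{25}$$

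Suppose that $s+2\ge2p/u$. Then $\rho_W=s/(s+2)$, and $\kappa=0$ at $\rho=\rho_W$. Take $\rho=\rho_W\pm\delta$ with $\delta=\rho_W(1-\rho_W)/4$. For both signs $\kappa\le\delta<\rho/2$, so the sum of $y^{\rho/2-\kappa}$ over $m$ is bounded. Choosing the better sign at each level bounds the sum in (8) by

$$C(\log n)^\delta\varepsilon^{\rho_W}\sum_j\min_\pm\,(\varepsilon N^{s+2})^{\pm\delta}\le C\big(n^{-1/2}\log^4n\big)^{\rho_W}.$$

Suppose instead that $s+2<2p/u$. Take $\rho=\min(s/(s+2),\rho_2)$, which exceeds $\rho_W$. The bound (25) is a monomial in $m$. Up to powers of $\log n$, it is therefore largest at $m=N$ or at $m=1$. The exponents of $N$ at these points are

$$\rho(s+2)-s\qquad\text{and}\qquad\tfrac32\rho-s(1-\rho)+\kappa .$$

Both are nonpositive, the second because $\rho\le\min(\rho_1,\rho_2)$. The sum in (8) is thus at most $n^{-\rho/2}$ times a power of $\log n$, which is $O(n^{-\rho_W/2})$.

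(b) By Dirichlet's theorem, choose integers $l_i$ with $\|l_i\alpha\|\le1/l_i$ and $l_{i+1}\ge4l_i$. Take $h_i(x)=\sqrt2\cos2\pi l_ix$ and $t_i=l_i^{-s}e^{-\sqrt{\log l_i}}$. Every $f_\zeta$ lies in $B^s_{\infty,r}$. With $n=\lceil l_i^{2s+4}\rceil$, Lemma 2 gives (22) with $\bar\rho=s/(s+2)$. The claim follows from (23). □
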